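\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}

\title{Exact growth rates of branch-and-bound trees for solving\\ the lot-sizing problem within a given gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Shah gave an $n$-period lot-sizing instance on which every branch-and-bound tree has at least $2^{n/2-1}$ leaves. We ask how many leaves are needed to close a given fraction of its integrality gap, and whether split disjunctions help. To close the whole gap, the smallest tree has $(1.618\ldots)^{n+o(n)}$ leaves with split disjunctions and $(1.756\ldots)^{n+o(n)}$ leaves with variable disjunctions. We determine both rates exactly for every gap tolerance up to $8\%$, and show that splits save an exponential factor at every tolerance below $100\%$. With splits, closing a fixed fraction $\alpha$ of the gap takes $2^{\Theta(\alpha^3n)}$ leaves.
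\end{abstract}

\section{Introduction}

\subsection{Branch-and-bound procedure}

Consider a minimization mixed integer linear program with integer variables $y$. A \emph{general} branch-and-bound tree creates the two children of a node by a split disjunction
\[
(\pi^\top y\le \eta)\ \vee\ (\pi^\top y\ge \eta+1),
\]
with $\pi$ and $\eta$ integral. The tree is \emph{simple} if every $\pi$ is a unit vector, as in the method that goes back to Land and Doig~\cite{LD}. Following~\cite{DDM,DS}, we allow any such disjunction at any node.

A tree \emph{proves the bound} $\tau$ if the linear program at each leaf is infeasible or has value at least $\tau$. It solves the instance exactly when it proves the optimal value. Solvers usually stop at a positive gap tolerance, so smaller values of $\tau$ matter as well.

\paragraph{Upper bounds on tree size.}
Simple trees of polynomial size solve certain random integer programs with good probability~\cite{DDMrandom}. Jeroslow's instance~\cite{Jer} needs exponential simple trees but has a very small general tree. The paper~\cite{BCDJ} quantifies how this advantage depends on the sparsity of the disjunctions. General trees can also simulate Chv\'atal--Gomory cutting-plane proofs~\cite{SP}.

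\paragraph{Lower bounds on tree size.}
For simple trees, see~\cite{Jer,Chv} and the recent bound for product instances in~\cite{CB}. For general trees, exponential bounds are known for the cross-polytope~\cite{DT} and for packing, covering and travelling salesman instances~\cite{DDM}. Superpolynomial bounds are known for compact pure integer programs~\cite{GP}.

The work closest to this paper is that of Dey and Shah~\cite{DS} on lot-sizing. They exhibit exponentially many optimal solutions, no two of which can share a leaf, an argument related to hiding sets~\cite{KW}. Their theorem concerns exact solution, and it gives the same bound for simple and general trees. Here we find matching upper and lower bounds for their instance, with and without a gap tolerance. The two kinds of trees turn out to behave quite differently.

\subsection{Lot-sizing problem}

Uncapacitated lot-sizing is solvable in polynomial time~\cite{WW}. The instance of~\cite{DS} has periods $[n]=\{1,\dots,n\}$, unit demands, unit fixed costs, and production cost $n-j+1$ per unit in period $j$. Let $x_j$ be the production, $y_j$ the setup variable, and $I_j=x_1+\dots+x_j-j$ the inventory. The production cost equals $n(n+1)/2+\sum_jI_j$. After dropping the constant, the instance is
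\begin{equation}\label{eq:ls}
\begin{aligned}
\min\quad&\sum_{j=1}^n y_j+\sum_{j=1}^n I_j\\
\text{s.t.}\quad& I_j\ge0,\quad 0\le x_j\le (n-j+1)\,y_j\quad\text{for all } j\in[n],\\
&I_n=0,\quad y\in\{0,1\}^n .
\end{aligned}
\end{equation}
Its optimal value is $n$~\cite{DS}. Its linear relaxation has value between $0$ and $H_n=1+\frac12+\dots+\frac1n$. Thus proving the bound $(1-\eps)n$ means leaving open a fraction $\eps+o(1)$ of the integrality gap.

Let $G_n(\tau)$ and $S_n(\tau)$ be the least number of leaves of a general and of a simple tree, respectively, that proves the bound $\tau$ for~\eqref{eq:ls}. Let $F_n$ be the Fibonacci numbers, with $F_1=F_2=1$, and let $\varphi=(1+\sqrt5)/2$. For $0<q<1$, let $z(q)\in(0,1)$ be the positive root of
\begin{equation}\label{eq:z}
\sum_{r\ge0} z^{r+1}(1-q)^r q^{\binom r2}=1,
\qquad\text{and put}\qquad
\Gamma(\eps)=\sup_{0<q<1}\frac{q^{\eps}}{z(q)} .
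\end{equation}

\begin{theorem}\label{thm:general}
General trees for~\eqref{eq:ls} satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $F_n\le G_n(n)\le n^{O(\log n)}F_n$.
\item For every $\eps\in[0,1)$, the limit $\gamma(\eps)=\lim_{n\to\infty}G_n((1-\eps)n)^{1/n}$ exists and is at most $\Gamma(\eps)$.
\item For $0\le\eps\le0.08$ we have $\gamma(\eps)=\Gamma(\eps)$.
\end{enumerate}
\end{theorem}

Let $\sigma=1.756\ldots$ be the positive number with $\sum_{r\ge0}\sigma^{-r-1}2^{-\binom r2}=1$.

\begin{theorem}\label{thm:simple}
Simple trees for~\eqref{eq:ls} satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item For $0\le\eps\le0.08$, $S_n((1-\eps)n)$ is within a factor $n^{O(1)}$ of $(2^{-\eps}\sigma)^n$.
\item $S_n(\tau)\ge 2^{\tau/3}/(2n)$ for every $\tau\le n$.
\item $\liminf_{n\to\infty}S_n((1-\eps)n)^{1/n}>\gamma(\eps)$ for every $\eps\in[0,1)$.
\end{enumerate}
\end{theorem}

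Rounded to two decimals, the growth rates are as follows. The lower bound of~\cite{DS} corresponds to $1.41$ at tolerance zero.
\begin{center}
\begin{tabular}{l|ccc}
tolerance $\eps$&$0$&$1\%$&$5\%$\\\hline
general trees&$1.62$&$1.56$&$1.44$\\
simple trees&$1.76$&$1.74$&$1.70$
\end{tabular}
\end{center}

We do not obtain a closed form for $\gamma(\eps)$ when $\eps>0.08$. The last theorem determines the exponent up to a constant factor over the whole range.

\begin{theorem}\label{thm:cubic}
For all integers $1\le\tau\le n$,
\[
\frac{\tau^3}{350\,n^2}-2\ \le\ \ln G_n(\tau)\ \le\ \frac{180\,\tau^3}{n^2}+\ln(2n).
\]
In particular, $\ln\gamma(\eps)=\Theta((1-\eps)^3)$.
\end{theorem}

So closing any fixed positive fraction of the gap takes exponentially many leaves. On the other hand, a general tree with $O(n)$ leaves proves the bound $n^{2/3}$, for which a simple tree needs $2^{\Omega(n^{2/3})}$ leaves.

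The proof of Theorem~\ref{thm:general} shows that, up to subexponential factors, the best general tree is as large as the best covering code of a certain kind. We bound these codes from above by a random ordering argument. We bound them from below using a random production plan built from the zeros of the partial theta function.

\section{Proof of Theorem~\ref{thm:general}}

For $y\in[0,1]^n$, let $g(y)$ be the value of the linear relaxation of~\eqref{eq:ls} with $y$ fixed, and let $g(y)=+\infty$ if it is infeasible. We say that $y$ \emph{lies in} a node if it satisfies the branching constraints of that node. The points lying in a node form a convex set, and every binary vector lies in exactly one leaf. A tree proves $\tau$ if and only if $g\ge\tau$ on every leaf.

Write $y(A)=\sum_{j\in A}y_j$ and $Z(y)=\{j:y_j=0\}$. A \emph{run} of a set $A$ of periods is a maximal interval contained in $A$. Let $h(A)$ be the number of nonempty intervals contained in $A$, so that a run of length $r$ contributes $\binom{r+1}2$. The function $h(A)-|A|$ is nonnegative and nondecreasing in $A$. Also $h(A\cup A')\ge h(A)+h(A')$ for disjoint $A,A'$.

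If $1\notin A$, let $x^A$ be the plan that produces nothing in $A$ and produces each unit as late as possible. For $j\notin A$, the quantity $x^A_j-1$ is the number of consecutive elements of $A$ immediately after $j$.

\begin{claim}\label{cl:g}
Let $A\subseteq[n]$ and $y\in[0,1]^n$.
\begin{enumerate}[label=(\alph*)]
\item $g(y)\ge y([n])+h(A)-n^2y(A)$.
\item If $1\notin A$ and $x^A_j\le(n-j+1)y_j$ for all $j\notin A$, then $g(y)\le y([n])+h(A)$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $r_t$ be the number of intervals in $A$ with left end $t$, and put $I_0=0$. Every $x$ that is feasible for $y$ satisfies
\[
0\le I_{t+r_t-1}=I_{t-1}+\sum_{j=t}^{t+r_t-1}x_j-r_t\le I_{t-1}+n\,y(A)-r_t .
\]
Summing over $t\in[n]$ gives $\sum_jI_j\ge h(A)-n^2y(A)$.

(b) The plan $x^A$ is feasible for $y$. A run of length $r$ causes the inventories $r,r-1,\dots,1$, and all other inventories are zero.
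\end{proof}

We will need the sums
\[
U_b(q)=\sum_{A\subseteq[b]}(1-q)^{|A|}q^{h(A)-|A|}\qquad(0<q<1).
\]

\begin{claim}\label{cl:sums}
We have $U_b(q)\le z(q)^{-b-1}$ and $1/z(q)\le\min\{\varphi,\,2-q\}$. For fixed $q$ and $b\to\infty$,
\[
U_b(q)=\Theta(z(q)^{-b})\qquad\text{and}\qquad\sum_{A\subseteq[b]}2^{|A|-h(A)}=\Theta(\sigma^b).
\]
\end{claim}

\begin{proof}
Write $z=z(q)$. The numbers $c_r=z^{r+1}(1-q)^rq^{\binom r2}$ form a probability distribution with finite mean and $c_0>0$.

For each element of $\{0,\dots,b\}\setminus A$, record how many consecutive elements of $A$ follow it. This is a bijection between sets $A\subseteq[b]$ and sequences $(r_1,\dots,r_k)$ of nonnegative integers with $\sum_i(r_i+1)=b+1$. Under it, $|A|=\sum_ir_i$ and $h(A)-|A|=\sum_i\binom{r_i}2$.

Hence $z^{b+1}U_b(q)$ is the probability that a walk from $0$, with independent steps equal to $r+1$ with probability $c_r$, visits $b+1$. This is at most $1$, and it has a positive limit by the renewal theorem~\cite[Chapter XIII]{Fel}. The last sum in the claim is treated in the same way, with the distribution $\sigma^{-r-1}2^{-\binom r2}$.

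For $r\ge1$ we have $c_r\le z^2(1-q)q^{r-1}$. Summing gives $1\le z+z^2$, that is, $1/z\le\varphi$. Summing $c_r\le z^{r+1}(1-q)^r$ gives $1/z\le2-q$.
\end{proof}

\subsection{Trees and covers}

Call a family $\mathcal A$ of subsets of $[b]$ a \emph{$D$-cover} if for every $Z\subseteq[b]$ there is an $A\in\mathcal A$ with
\[
A\subseteq Z\qquad\text{and}\qquad h(A)\ge|Z|-D .
\]
For $D\ge0$, let $N_b(D)$ be the least size of a $D$-cover, so that $1\le N_b(D)\le2^b$. With $|A|$ in place of $h(A)$, these would be the asymmetric covering codes of~\cite{CEK}, up to complementation.

Placing two covers side by side gives $N_{a+b}(D+D')\le N_a(D)N_b(D')$. By Fekete's lemma, we can therefore define
\[
\gamma^*(\eps)=\lim_{b\to\infty}N_b(\eps b)^{1/b}=\inf_b N_b(\eps b)^{1/b}.
\]
The same inequality shows that the bounded function $\ln\gamma^*$ is midpoint convex. So it is convex on $[0,1]$ and continuous on $(0,1)$. The family $\{\emptyset\}$ shows that $\gamma^*(1)=1$.

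We first turn covers into trees. As in the simulation of cutting planes in~\cite{SP}, we branch on inequalities that we would like to hold and refute what is left over. The refutation is by enumeration, but its leaves are infeasible, so they do not multiply the size of the later part of the tree.

\begin{claim}\label{cl:tree}
Partition $[n]$ into intervals $K_1,\dots,K_m$ of lengths $b_1,\dots,b_m$, and let $M_i=N_{b_i}(\eps b_i)$. Then
\[
G_n((1-\eps)n)\le\prod_{i=1}^mM_i+\sum_{i=1}^m2^{b_i}\prod_{l<i}M_l .
\]
\end{claim}

\begin{proof}
Let $\mathcal A_i$ be a smallest $\eps b_i$-cover, translated to $K_i$. For $A\in\mathcal A_i$, put
\[
\ell_{i,A}(y)=y(K_i)+h(A)-n^2y(A),\qquad \theta_i=\lceil(1-\eps)b_i\rceil .
\]
The tree has $m$ phases. Phase $i$ goes through the sets $A\in\mathcal A_i$ in a fixed order and branches on the split
\[
(\ell_{i,A}(y)\ge\theta_i)\ \vee\ (\ell_{i,A}(y)\le\theta_i-1).
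\]
In the first child, phase $i$ is complete and the next phase begins. In the second child we move to the next $A$.

Consider the node at which $\mathcal A_i$ is exhausted. Take a binary assignment on $K_i$ with zero set $Z$. The cover contains a set $A\subseteq Z$ with $\ell_{i,A}(y)=b_i-|Z|+h(A)\ge(1-\eps)b_i$. So every such assignment violates a branching constraint of this node. Branching there on all variables of $K_i$ produces $2^{b_i}$ infeasible leaves.

Every other leaf has completed all phases, with sets $A_1,\dots,A_m$ say. On that leaf, Claim~\ref{cl:g}(a) applied to $\bigcup_iA_i$ gives $g(y)\ge\sum_i\ell_{i,A_i}(y)\ge(1-\eps)n$. Phase $i$ begins at $\prod_{l<i}M_l$ nodes, which gives the count.
\end{proof}

Conversely, every tree yields a cover of nearly the same quality.

\begin{claim}\label{cl:cover}
There is a sequence $\Delta_n=O(n^{5/6})$ such that, for all large $n$ and all $D\ge0$,
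\[
N_n(D+\Delta_n)\le(n+1)^{\lceil\sqrt n\rceil}\,G_n(n-D).
\]
\end{claim}

\begin{proof}
Let $L=\lceil n^{1/6}\rceil$ and $t=\lceil\sqrt n\rceil$. Let $P$ consist of the periods $j\equiv1\pmod L$ and the last $Lt$ periods. Put $\Delta_n=|P|+L^2t$.

Take a smallest tree that proves $n-D$. Fix a leaf and a number $s\in\{0,\dots,n\}$. Let $C$ be the set of binary vectors in this leaf that equal $1$ on $P$ and have exactly $s$ zeros, and suppose $C\neq\emptyset$.

Choose one vector of $C$. As long as some vector of $C$ has at least $t$ ones in the common zero set of the chosen vectors, choose it too. The common zero set starts with fewer than $t^2$ elements and loses at least $t$ each time, so at most $t$ vectors are chosen. Let $A$ be their common zero set and $\bar y$ their average. Then $\bar y$ lies in the leaf, and $\bar y_j\ge1/t$ for $j\notin A$.

Since $A\cap P=\emptyset$, we have $1\notin A$, and all runs of $A$ are shorter than $L$. For $j\notin A$ with $j\le n-Lt$, it follows that $x_j^A\le L\le(n-j+1)\bar y_j$. For $j>n-Lt$ we have $x^A_j=\bar y_j=1$. Claim~\ref{cl:g}(b) now gives $n-D\le g(\bar y)\le n-s+h(A)$, that is,
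\[
h(A)\ge s-D .
\]

Let $\mathcal A$ consist of the sets $A\setminus J$ with $|J|<t$, over all leaves and all $s$. It has at most $(n+1)^t\,G_n(n-D)$ members.

Given $Z\subseteq[n]$, let $y$ be the binary vector with zero set $Z\setminus P$. Let $A$ be the set constructed for the leaf of $y$ and for $s=|Z\setminus P|$. By the stopping rule, $y$ has fewer than $t$ ones in $A$. So $A'=A\cap Z(y)$ belongs to $\mathcal A$, and $A'\subseteq Z$. Each element of $A$ lies in at most $L^2$ intervals of $A$. Hence $h(A')\ge h(A)-L^2t\ge|Z|-D-\Delta_n$.
\end{proof}

\subsection{The size of covers}

The upper bound uses random orderings in the manner of Lubell~\cite{Lub}. It also uses Lov\'asz's theorem~\cite{Lov}: if a set cover problem with $M$ elements has a fractional solution of weight $W$, then it has an integral solution of size at most $(1+\ln M)W$.

\begin{claim}\label{cl:up}
For $0\le\eps\le1$ we have $N_b(\eps b)=O(b^5\,\Gamma(\eps)^b)$, with an absolute implied constant.
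\end{claim}

\begin{proof}
The empty set covers every $Z$ with $|Z|\le\eps b$. Fix an integer $s$ with $\eps b<s\le b$. Call $A\subseteq[b]$ \emph{critical} if $|A|\le s$ and
\[
h(A)\ge s-\eps b>h(A')
\]
for some set $A'$ obtained by deleting one element of $A$. Give a critical set $A$ the weight $\binom{s}{|A|}^{-1}$.

Let $|Z|=s$. Since $h(\emptyset)<s-\eps b\le h(Z)$, every ordering of $Z$ has a critical prefix. A fixed $A\subseteq Z$ is a prefix of a uniformly random ordering with probability $\binom{s}{|A|}^{-1}$. So the critical subsets of $Z$ have total weight at least $1$, and the weights form a fractional cover of the sets of size $s$.

For a critical set $A$ of size $a$, we have $s-a+1>\eps b+h(A')-|A'|$. The beta integral then gives
\[
\binom sa^{-1}=\frac{a(s+1)}{s-a+1}\int_0^1(1-q)^{a-1}q^{s-a+1}\,dq
\le b(b+1)\int_0^1q^{\eps b}(1-q)^{|A'|}q^{h(A')-|A'|}\,dq .
\]
Each $A'$ comes from at most $b$ sets $A$. By Claim~\ref{cl:sums}, the total weight is therefore at most
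\[
b^2(b+1)\int_0^1q^{\eps b}\,U_b(q)\,dq\le b^2(b+1)\,\varphi\,\Gamma(\eps)^b .
\]
Apply Lov\'asz's theorem with $M\le2^b$, and take the union of the resulting families over $s$ together with $\{\emptyset\}$. Since $\Gamma(\eps)\ge1$, the claim follows.
\end{proof}

For the lower bound we want a random set $Z$ with $\Pr(A\subseteq Z)=q^{h(A)}$ for every $A$. We realize it as the descent set of an independent sequence, a standard source of one-dependent processes~\cite{BDF}. The law of the sequence comes from a theorem of Katkova, Lobova and Vishnyakova~\cite{KLV} (see also~\cite{KS}):
\begin{quote}
For $a>1$, the partial theta function $\sum_{k\ge0}a^{-k^2}w^k$ has only real zeros if and only if $a^2\ge3.2336\ldots$.
\end{quote}

\begin{claim}\label{cl:low}
If $0<q\le0.309$, then $N_b(D)\ge q^D\,U_b(q)$ for all $b\ge1$ and $D\ge0$.
\end{claim}

\begin{proof}
Apply the theorem with $a^2=1/q>3.236$ and rescale $w$. It shows that $\sum_{k\ge0}q^{\binom k2}w^k$ has only real zeros. They are negative, because the coefficients are positive. The function is entire of order zero, so Hadamard's factorization theorem gives
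\[
\sum_{k\ge0}q^{\binom k2}w^k=\prod_{i\ge1}(1+\alpha_iw),\qquad\alpha_i>0 .
\]
Comparing coefficients, $\sum_{i_1>\dots>i_k}\alpha_{i_1}\cdots\alpha_{i_k}=q^{\binom k2}$. In particular $\sum_i\alpha_i=1$.

Let $\xi_0,\dots,\xi_b$ be independent with $\Pr(\xi_j=i)=\alpha_i$, and let $Z=\{j\in[b]:\xi_{j-1}>\xi_j\}$. An interval of length $r$ lies in $Z$ when the corresponding $r+1$ variables strictly decrease. This has probability $q^{\binom{r+1}2}$. Different runs of a set involve disjoint variables, so $\Pr(A\subseteq Z)=q^{h(A)}$ for all $A\subseteq[b]$. Consequently
\[
\mathbb E\,q^{-|Z|}=\mathbb E\sum_{A\subseteq Z}(1/q-1)^{|A|}=U_b(q).
\]
If $\mathcal A$ is a $D$-cover, then $Z$ always contains some $A\in\mathcal A$ with $|Z|\le h(A)+D$. Hence
\[
\mathbb E\,q^{-|Z|}\le\sum_{A\in\mathcal A}q^{-h(A)-D}\Pr(A\subseteq Z)=|\mathcal A|\,q^{-D}.\qedhere
\]
\end{proof}

For small tolerances, the restriction on $q$ costs nothing.

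\begin{claim}\label{cl:mono}
If $0\le\eps\le0.08$, then $q^\eps/z(q)$ is decreasing on $[0.309,1)$.
\end{claim}

\begin{proof}
Let $q\ge0.309$, and let $z$ and $c_r$ be as in the proof of Claim~\ref{cl:sums}. We must show that $qz'/z>0.08$. Implicit differentiation of~\eqref{eq:z}, together with $c_{r+1}=z(1-q)q^rc_r$, gives
\begin{equation}\label{eq:der}
\frac{qz'}z\sum_{r\ge0}(r+1)c_r
=\sum_{r\ge1}\Big(\frac{rq}{1-q}-\binom r2\Big)c_r
=\sum_{r\ge1}\frac{rq\,c_r}{1-q}\Big(1-\frac{r+1}2\,z(1-q)^2q^{r-1}\Big).
\end{equation}

From $r=1$ on, consecutive terms of the series in~\eqref{eq:z} have ratio at most $z/4$. Its value at $z=0.65$ is thus at most $0.65+0.65^2\cdot0.691/(1-0.65/4)<1$, and so $z(q)>0.65$. Since $\sum_{r\ge1}c_r=1-z<0.35$ and $c_{r+1}\le c_r/4$ for $r\ge1$, we get
\[
\sum_{r\ge0}(r+1)c_r\le1+0.35\cdot\tfrac43<1.47 .
\]

All terms of the last sum in~\eqref{eq:der} are nonnegative, because $r(1-q)^2q^{r-1}\le1$. The first term is $qz^2(1-z(1-q)^2)$, which increases in both $q$ and $z$ in our range. It is at least $0.09$, and at least $0.15$ if $q\ge1/2$. If $q\le1/2$, we use $q(1-q)^2\le4/27$ to see that the second term is at least $\frac{14}9z^3q^2(1-q)\ge0.028$. In both cases $qz'/z\ge0.118/1.47>0.08$.
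\end{proof}

\subsection{Completing the proof}

\emph{Part (a).} For the lower bound, we apply the midpoint argument of~\cite{DS} to a larger set. There are $F_n$ binary vectors $u$ with $u_1=u_n=1$ and no two consecutive zeros. For each of them, $(x^{Z(u)},u)$ is feasible and has cost $n$.

Take two such vectors with $u_j=0$ and $v_j=1$, and let $(\bar x,\bar y)$ be the average of the two solutions. It has $I_{j-1}=1/2$ and $\bar x_{j-1}\ge1$. Since $j<n$ and $v_n=1$, we have $x_j^{Z(v)}\le n-j$, and so $\bar x_j+1/2\le(n-j+1)\bar y_j$. We can therefore move half a unit of production from period $j-1$ to period $j$, which shows $g(\bar y)\le n-1/2$. Thus $u$ and $v$ lie in different leaves of any tree that proves $n$.

For the upper bound, Claims~\ref{cl:sums} and~\ref{cl:up} give $N_b(0)=O(b^5\varphi^b)$. In Claim~\ref{cl:tree}, take $\eps=0$ and $b_i=\lceil n_i/2\rceil$, where $n_i=n-b_1-\dots-b_{i-1}$. Then $m\le1+\log_2n$ and $2^{b_i}\le2\varphi^{n_i}$. Each of the $m+1$ terms in that claim is at most $n^{O(\log n)}\varphi^n$. Since $F_n=\Theta(\varphi^n)$, part (a) follows.

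\medskip
\emph{Part (b).} Fix $b$ and apply Claim~\ref{cl:tree} with intervals of length $b$, the last one possibly shorter. This gives $\limsup_nG_n((1-\eps)n)^{1/n}\le N_b(\eps b)^{1/b}$. Hence the upper limit is at most $\gamma^*(\eps)$, and $\gamma^*(\eps)\le\Gamma(\eps)$ by Claim~\ref{cl:up}.

For $0<\eps<1$, Claim~\ref{cl:cover} shows that the lower limit is at least $\gamma^*(\eps')$ for every $\eps'\in(\eps,1)$. By continuity it is at least $\gamma^*(\eps)$. For $\eps=0$, part (a) shows that the lower limit is $\varphi\ge\Gamma(0)\ge\gamma^*(0)$. So in all cases the limit exists and $\gamma(\eps)=\gamma^*(\eps)$.

\medskip
\emph{Part (c).} By Claims~\ref{cl:low} and~\ref{cl:sums}, $\gamma^*(\eps)\ge q^\eps/z(q)$ for all $q\in(0,0.309]$. By Claim~\ref{cl:mono}, the supremum over these $q$ equals $\Gamma(\eps)$ when $\eps\le0.08$. \qed

\section{Proof of Theorem~\ref{thm:simple}}

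A nonempty node of a simple tree is a face of $[0,1]^n$. Let $A$ and $B$ denote the sets of variables that it fixes to $0$ and to $1$, respectively. By Claim~\ref{cl:g}(a), $g\ge|B|+h(A)$ on this face. This bound is nearly exact.

\begin{claim}\label{cl:face}
In a simple tree that proves $\tau$, every leaf containing a vector with $y_1=1$ satisfies $|B|+h(A)\ge\tau-H_n$.
\end{claim}

\begin{proof}
We have $1\notin A$. Put $y_j=1$ for $j\in B$ and $y_j=x^A_j/(n-j+1)$ otherwise. This point lies in the leaf. The unit demanded in period $t$ is produced in some period $j\le t$, so $\sum_jx_j^A/(n-j+1)\le\sum_t1/(n-t+1)=H_n$. By Claim~\ref{cl:g}(b), $\tau\le g(y)\le|B|+H_n+h(A)$.
\end{proof}

\begin{claim}\label{cl:slow}
$S_n(n-D)=\Omega(\sigma^n2^{-D}/n)$, uniformly in $D\ge0$.
\end{claim}

\begin{proof}
Give each binary $y$ with $y_1=1$ the weight $2^{|Z(y)|-h(Z(y))}$. The total weight is $\Theta(\sigma^n)$ by Claim~\ref{cl:sums}. A leaf contains at most $2^{n-|A|-|B|}$ of these vectors, each of weight at most $2^{|A|-h(A)}$. By Claim~\ref{cl:face}, its total weight is at most $2^{D+H_n}\le2n\,2^D$.
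\end{proof}

The estimate for a leaf is tight when its free variables are isolated between variables fixed to $1$. The next construction produces such leaves.

\begin{claim}\label{cl:sup}
For integers $0\le D\le0.08n$ we have $S_n(n-D)\le n^{O(1)}\sigma^n2^{-D}$.
\end{claim}

\begin{proof}
The tree scans the periods from left to right in steps. We call the root and the nodes at the ends of steps \emph{states}. At a state, periods $1,\dots,j$ have been scanned, and either $j=0$ or $y_j=1$. The scanned periods are divided into $A$, $B$ and a set $Q$ of periods left free. The \emph{reserve} of the state is
\[
s=D+h(A)-|A|-|Q| .
\]
The root has $(j,s)=(0,D)$. A state with $j+s\ge n$ is a leaf. At any other state we take one of the following steps. A search for a $1$ that passes period $n$ ends at a fictitious value $y_{n+1}=1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Plain step}, if $s=0$. Branch on $y_{j+1},y_{j+2},\dots$ until a $1$ appears. The outcome $0^r1$, with $r\ge0$, changes $(j,s)$ by $(r+1,\binom r2)$.
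\item \emph{Skip step}, if $s\ge1$. Here $j+2\le n$, and we branch on $y_{j+2}$. If it is $1$, leave $y_{j+1}$ free, which changes $(j,s)$ by $(2,-1)$. If it is $0$, branch on $y_{j+1}$, and then on $y_{j+3},y_{j+4},\dots$ until a $1$ appears among the latter. The outcome $10^r1$, with $r\ge1$, changes $(j,s)$ by $(r+2,\binom r2)$. The outcome $0^r1$, with $r\ge2$, changes it by $(r+1,\binom r2)$.
\end{enumerate}
The reserve never becomes negative. At a leaf, $|B|+h(A)=\min\{j,n\}+s-D\ge n-D$, so the tree proves $n-D$. A step has $O(n)$ outcomes, so it suffices to count the states that are not leaves. We do so with two weightings of the outcomes $(\Delta j,\Delta s)$.

First use the weight $w^{\Delta j}2^{-\Delta s}$, where $w=1/\sigma$. The outcomes of a plain step have total weight at most $1$, by the definition of $\sigma$. The three kinds of outcomes of a skip step have total weight at most
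\[
2w^2+w(1-w)+(1-w-w^2)=1 .
\]
The path to a state with parameters $(j,0)$ has product weight $w^j2^D$. For fixed $j$, no such state descends from another. So there are at most $\sigma^j2^{-D}$ of them.

Next use the weight $u^{\Delta j+\Delta s}$, where $u=0.58$. The outcomes of a skip step have total weight at most
\[
u+u^3+(1+u)\sum_{r\ge2}u^{1+\binom{r+1}2}\le u+u^3+\frac{(1+u)u^4}{1-u^3}<1 .
\]
Consider the non-leaf states reached from a given state $(j,s)$ by exactly $i$ skip steps. The path to each has product weight at least $u^{n-j-s}$, so there are at most $u^{-(n-j-s)}$ of them.

Every non-leaf state is reached by at most $n$ skip steps, starting either from the root or from an outcome of a plain step. The number of non-leaf states is therefore at most
\[
n^{O(1)}\Big(u^{-(n-D)}+\sum_{j<n}\sigma^j2^{-D}u^{-(n-j)}\Big).
\]
We have $\sigma u>1.75\cdot0.58=1.015$ and $(2u)^{0.08}\le1+0.08\cdot0.16<1.015$. Hence every term in the parentheses is at most $\sigma^n2^{-D}$.
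\end{proof}

\emph{Part (a)} follows from Claim~\ref{cl:slow} with $D=\eps n$ and Claim~\ref{cl:sup} with $D=\lfloor\eps n\rfloor$.

\medskip
\emph{Part (b).} Consider the binary vectors that have exactly one zero in each of the pairs $\{2,3\},\{4,5\},\dots$ and equal $1$ in the at most two unpaired periods. Suppose a leaf contains one of them and fixes variables in exactly $m$ pairs. Then it contains a fraction $2^{-m}$ of them. Moreover $|B|\le m+2$, and $h(A)\le2m$ because $|A|\le m$ and the runs of $A$ have length at most $2$. Claim~\ref{cl:face} gives $3m\ge\tau-H_n-2$, so $2^m\ge2^{\tau/3}/(2n)$. This proves (b).

\medskip
\emph{Part (c).} The function $\ln\gamma^*$ is convex, with $\gamma^*(0)=\varphi<\sigma$ and $\gamma^*(1)=1$. By Claims~\ref{cl:up} and~\ref{cl:sums},
\[
\gamma^*(1/2)\le\max_{0\le q\le1}\sqrt q\,(2-q)=\sqrt{32/27}<2^{1/6}<\sigma/\sqrt2 .
\]
By convexity, $\gamma(\eps)<2^{-\eps}\sigma$ on $[0,1/2]$ and $\gamma(\eps)<2^{(1-\eps)/3}$ on $[1/2,1)$. Now use Claim~\ref{cl:slow} on the first interval and part (b) on the second. \qed

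\section{Proof of Theorem~\ref{thm:cubic}}

We begin with the upper bound. If $\tau>n/4$, complete enumeration suffices, since $n\le64\tau^3/n^2$. Otherwise put
\[
L=\Big\lfloor\frac n{4\tau}\Big\rfloor\ge\frac n{8\tau},\qquad
t=\Big\lceil\tau\Big/\binom{L+1}2\Big\rceil\le\min\Big\{\tau,\ 1+\frac{128\tau^3}{n^2}\Big\}.
\]
Choose $\lceil\tau/t\rceil$ disjoint windows, each consisting of $2t$ disjoint intervals of length $L$. They fit into $[n]$, because $2tL\lceil\tau/t\rceil\le4L\tau\le n$.

For each window $W$ in turn, branch on $(y(W)\le t)\vee(y(W)\ge t+1)$, and continue with the next window in the second child. At the node where every window has $y(W)\ge t+1$, the fixed costs alone are at least $\tau$.

At a node with $y(W)\le t$, branch on $(y(J)\le0)\vee(y(J)\ge1)$ for all $2t$ intervals $J$ of $W$. Each nonempty leaf obtained in this way forces $y=0$ on at least $t$ intervals. There $g\ge t\binom{L+1}2\ge\tau$ by Claim~\ref{cl:g}(a). The tree has at most $1+\frac n4\,4^t\le2n\cdot4^{128\tau^3/n^2}$ leaves, which gives the upper bound.

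\medskip
For the lower bound we may assume $\tau^3\ge500n^2$, since otherwise the stated bound is negative. Put $L=\lceil4n/\tau\rceil$. Then $4\le L\le5n/\tau$ and $20L^2\le\tau$. Divide the horizon into period $1$, then $k$ intervals of length $L$, and then a tail whose length lies in $[4L^2,4L^2+L)$.

Consider the $L^k$ binary vectors that have exactly one $1$ in each of the $k$ intervals and equal $1$ in period $1$ and in the tail. Each of them has at most $n/L+5L^2\le\tau/2$ ones.

Take a tree with $G$ leaves that proves $\tau$. Some leaf contains a set $C$ of at least $L^k/G$ of these vectors, and hence also their average $\bar y$. Subadditivity of entropy, applied to the positions of the ones in a uniformly random element of $C$, gives $\ln|C|\le-\sum_j\bar y_j\ln\bar y_j$. Here and in the next display, $j$ ranges over the periods of the $k$ intervals. With $\psi(v)=v\ln v-v+1\ge0$, we obtain
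\[
\ln G\ge k\ln L-\ln|C|\ge\sum_j\bar y_j\ln(L\bar y_j)=\frac1L\sum_j\psi(L\bar y_j).
\]
Let $A=\{j:\bar y_j<1/(2L)\}$. Since $\psi>1/7$ on $[0,1/2]$, we have $|A|\le7L\ln G$.

Each of the $k$ intervals contains a period outside $A$, so the runs of $A$ have length at most $2L-2$. It follows that $h(A)\le L|A|$ and $x_j^A\le2L$. For $j\notin A$ before the tail, $(n-j+1)\bar y_j\ge4L^2/(2L)=2L$. In the tail, $x_j^A=\bar y_j=1$. So Claim~\ref{cl:g}(b) applies and yields
\[
\tau\le g(\bar y)\le\frac\tau2+7L^2\ln G .
\]
Therefore $\ln G\ge\tau/(14L^2)\ge\tau^3/(350n^2)$.

The statement about $\gamma$ follows because $G_n(\tau)$ is nondecreasing in $\tau$. \qed

\end{document}
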